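# When Does Local-Rank Calibration Change the Interval? A Sharp Threshold for Localized Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Local-rank calibration, the localization step of the RLR-CHR method of Li and He [2026], ranks each of $m$ conformity scores among its $k$ nearest neighbors and applies a conformal test to these ranks. We ask when this test changes the prediction interval. For localization coordinates in $d$ dimensions, the threshold is $k\asymp m^{2/(d+2)}$. Suppose that the design density and the score distributions vary in a Lipschitz manner and that $(1-\alpha)(k+1)$ stays away from the integers. Below the threshold, with probability tending to one, the method returns exactly the uncorrected nearest-neighbor interval at all test points simultaneously. The reason is that overlapping neighborhoods cancel fluctuations: the empirical distribution of local ranks concentrates faster than $m^{-1/2}$, and heterogeneity biases it only at second order. Under additional smoothness we determine the selected rank at and above the threshold. For a scalar coordinate and $k\asymp m^{2/3}$, it is a rounded Gaussian variable with explicit mean and variance. For larger neighborhoods, calibration subtracts the average localization bias. The same results hold for the weighted counterpart RBC-CHR.

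## 1 Introduction

A simple way to localize split conformal prediction is to use only the $k$ calibration points nearest to the test point and to take the $\lceil(1-\alpha)(k+1)\rceil$-th smallest of their scores. We call this the *plain rule*. Uncorrected local quantiles need not have marginal coverage, so Guan [2019, 2023] recalibrates their level.

Li and He [2026] give a transparent version of this correction. Their RLR-CHR method replaces each score by its rank among its $k$ neighbors in a fitted scalar coordinate and then conformalizes the ranks. Their conditional coverage bound contains a term $\sqrt{k\log m/m}$, attributed to the overlap between neighborhoods, which leads them to choose $k$ of order roughly $\sqrt m$. They also show that RLR-CHR and its weighted counterpart RBC-CHR are asymptotically equivalent in Hausdorff distance.

Because local ranks are integers, the whole effect of this calibration is to choose which neighbor's score becomes the threshold. One can therefore ask an exact question: *which rank is selected, and when does it differ from the plain one?* An answer requires the empirical distribution of local ranks to precision $o(1/k)$. At $k\asymp\sqrt m$, this is finer than the precision of an empirical distribution of $m$ independent observations.

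Our contributions are as follows:

- **Local ranks.** For arbitrary neighborhoods of bounded overlap, we derive a finite-sample variance expansion for the empirical distribution of local ranks. When neighbors are mutual and scores are identically distributed, its standard deviation is $O(m^{-1/2}k^{-1/4})$, so it decreases with $k$.
- **Threshold.** For $k=o(m^{2/(d+2)})$, RLR-CHR, RBC-CHR and the plain rule select the same rank at every test point with high probability, away from a rounding boundary. This range contains the neighborhood sizes recommended by Li and He, and the exponent is sharp in every dimension.
- **Limit laws.** We find the selected rank at and above the threshold, with explicit constants, and deduce the limiting distribution of conditional coverage.

### 1.1 Related work

Hore and Barber [2025] showed that Guan's method is full conformal prediction with a local rank score. For distinct scores, local-rank calibration is thus the rule of Guan [2023, Theorem 2.1] with a nearest-neighbor localizer, and our results apply to that rule. Guan [2023, Propositions 2.4 and 2.5] gives examples in which omitting the correction causes overcoverage or undercoverage.

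Existing analyses work at a coarser scale than one rank. The argument of Li and He controls the rank distribution to within $\sqrt{k\log m/m}$ plus a first-order locality error. At $k\asymp\sqrt m$, this leaves more than $m^{1/4}$ ranks undecided. Min et al. [2026] bound the conditional miscoverage error of Guan's method by $(mh^d)^{-1/2}+h$ up to logarithms, for a kernel of bandwidth $h$. Conrad et al. [2026] give finite-sample bounds for randomized localization, and Bugni et al. [2026] study conditional coverage of the uncorrected nearest-neighbor rule. To our knowledge, no earlier result identifies the selected rank or its distribution.

The closest probabilistic result is that of Fox et al. [2022, Theorem 2.1]. In a related model on a $k$-regular graph with $m$ vertices, they bound the variance of the number of vertices of a single degree by $17m/(k+1)$. We need cumulative counts, where cancellation across ranks is essential, as well as directed neighborhoods and unequal score distributions. Our covariance bounds adapt the deletion argument of Rogers and Wagner [1978]. The factor $k^{-1/4}$ is the one familiar from the Bahadur–Kiefer remainder [Kiefer, 1967].

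Section 2 expresses calibration as a choice of rank. Section 3 states the results, Section 4 compares them with published experiments, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Background

We condition on the training data, so the score and the localization coordinate are fixed functions. The calibration pairs $(Z_i,E_i)\in[0,1]^d\times\mathbb R$, $1\le i\le m$, are i.i.d. RLR-CHR has $d=1$. Scores are continuous unless stated otherwise; Remark 1 treats discrete scores. Fix $\alpha\in(0,1)$ and $1\le k<m$, and put $K=k+1$.

Let $\tau_a(z)$ be the $a$-th smallest score among the $k$ calibration points nearest to $z$, with $\tau_K(z)=\infty$. The plain rule uses the threshold $\tau_{a_0}(z)$, where
$$a_0:=\lceil(1-\alpha)K\rceil .$$

Add a candidate test pair $(z,e)$ with index $0$. The neighborhood of $j\in\{0,\dots,m\}$ consists of $j$ and its $k$ nearest neighbors. The local rank $A_j(z,e)$ counts the scores in this neighborhood that are no larger than that of $j$. RLR-CHR accepts $e$ when more than $\alpha(m+1)$ of the local ranks are at least $A_0(z,e)$. Equivalently, it accepts when $e<\tau_{\hat a}(z)$ for
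$$\hat a=\hat a^{\rm RLR}(z,e):=\min\big\{a:\#\{0\le j\le m:A_j(z,e)\le a\}\ge(1-\alpha)(m+1)\big\}.$$

RBC-CHR uses the G2 rule of Guan [2019]. For each $a$, it counts the calibration points whose score is at most the $a$-th smallest in their augmented neighborhood. It does so twice, with the test score set to $\tau_a(z)$ and to $-\infty$, and adds one to the second count. Its rank $\hat a^{\rm RBC}(z)$ is the first $a$ at which both counts reach $(1-\alpha)(m+1)$, or $K$ if there is none. It accepts $e\le\tau_{\hat a^{\rm RBC}(z)}(z)$.

Let $\underline a$ and $\overline a$ be the smallest and largest ranks selected by either rule over all $(z,e)$. On the event $\{\underline a=\overline a=a_0\}$, all three methods use the same score threshold at every test point.

### 2.2 Reduction to calibration ranks

Let $\mathcal N_i$ and $A_i$ be the neighborhoods and local ranks computed without the test point. Let $R_i$ be the distance from $Z_i$ to its $k$-th neighbor. For $1\le a\le k$, define
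$$M_a:=\#\{i:A_i\le a\},\qquad W_a:=1+\sup_z\#\big\{i:|z-Z_i|\le R_i,\ A_i\in\{a,a+1\}\big\}.$$

**Proposition 1.** *If $M_a-W_a\ge(1-\alpha)(m+1)$, then $\overline a\le a$. If $M_a+W_a<(1-\alpha)(m+1)$, then $\underline a>a$.*

These conditions involve only calibration data. If the first holds at $a$ and the second at $a-1$, the calibrated threshold is $\tau_a(z)$ for every $z$, and no further rank test is needed.

To analyze $M_a$, write $p=a/K$. For $j\in\mathcal N_i$, let $I_{ij}$ indicate that $E_j$ is among the $a$ smallest scores in $\mathcal N_i$. Every neighborhood has exactly $a$ such members, and $M_a=\sum_iI_{ii}$. Hence
$$M_a-mp=\sum_i\sum_{j\in\mathcal N_i}L_{ij}I_{ij},\qquad L_{ij}:=\mathbf 1\{i=j\}-\frac{\mathbf 1\{j\in\mathcal N_i\}}{K}.\tag{1}$$
A small score enters (1) once with a positive sign, through its own rank, and about $K$ times with weight $-1/K$, through the neighborhoods that contain it. These contributions nearly cancel.

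## 3 Theoretical results

We first consider arbitrary fixed sets $\mathcal N_i\subseteq\{1,\dots,m\}$ of size $K$ with $i\in\mathcal N_i$. Let $n_j$ be the number of sets containing $j$, and put
$$c_j:=1-\frac{n_j}{K},\qquad \pi:=\frac{\#\{(i,j):j\in\mathcal N_i,\ i\notin\mathcal N_j\}}{mK}.$$
Thus $\pi$ is the fraction of neighbor relations that are not mutual. Let $F_j$ be the distribution function of $E_j$. For $j\in\mathcal N_i$, let $V_{ij}$ be the value of $F_j$ at the $a$-th smallest score in $\mathcal N_i\setminus\{j\}$.

**Theorem 1.** *Suppose that the $E_j$ are independent, the $F_j$ are continuous, and $n_j\le\Gamma K$. Suppose also that $dF_j\le\exp(\rho)\,dF_l$ whenever $j$ and $l$ lie in a common neighborhood, where $0\le\rho\le1$. Set $\delta=k^{-1/2}+\rho$. Then, for $1\le a\le k$,*
$$\Big|\mathbb E\frac{M_a}{m}-p\Big|\le C\rho(\delta+\pi),\qquad \operatorname{Var}\frac{M_a}{m}\le\frac{C(\delta+\pi)}{m}.\tag{2}$$
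*More precisely,*
$$\operatorname{Var}M_a=p(1-p)\|c\|_2^2+\sum_j\mathcal E_j+O\big(\sqrt m\,\delta\|c\|_2+m\delta^{3/2}\big),\tag{3}$$
*where, with $i$ and $i'$ ranging over the neighborhoods that contain $j$,*
$$\mathcal E_j:=\frac1K\sum_i\mathbb E|V_{jj}-V_{ij}|-\frac1{2K^2}\sum_{i,i'}\mathbb E|V_{ij}-V_{i'j}|=O(\delta).$$
*All constants depend only on $\Gamma$.*

Independent ranks would give $\operatorname{Var}M_a=p(1-p)m$. In (3), only the imbalance $c$ contributes at that order. When $n_j=K$, the term $\mathcal E_j$ is half the expected energy distance [Székely and Rizzo, 2013] between the threshold that $j$ faces in its own neighborhood and the thresholds it faces in all neighborhoods containing it.

We now return to nearest neighbors. Write $F(z,t)=\mathbb P(E\le t\mid Z=z)$ and
$$h:=(k/m)^{1/d},\qquad \lambda:=kh^2,\qquad \theta:=\operatorname{dist}\big((1-\alpha)K,\mathbb Z\big).$$
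Note that $\lambda\to0$ exactly when $k=o(m^{2/(d+2)})$.

**Assumption 1.** The density $f$ of $Z$ is Lipschitz and bounded away from zero on $[0,1]^d$. Each $F(z,\cdot)$ is continuous, and $F(z,dt)\le\exp(\Lambda|z-z'|)\,F(z',dt)$ for some $\Lambda<\infty$ and all $z,z'$.

**Theorem 2.** *Under Assumption 1, if $\log^2m\le k<m$ and $\theta>0$, then*
$$\mathbb P(\underline a=\overline a=a_0)\ge1-\frac{C}{\theta^2}\Big(\lambda+\frac{k^{3/2}}m\Big),$$
*where $C$ depends only on $\alpha$, $d$ and the constants in Assumption 1.*

For $d=1$, $k\asymp\sqrt m$ and $\theta$ bounded below, the probability that calibration changes the threshold anywhere is $O(m^{-1/4})$. In this setting, the asymptotic equivalence of RLR-CHR and RBC-CHR becomes equality of their thresholds.

**Remark 1.** *Suppose the scores are integers, as CHR scores are, and satisfy the likelihood ratio bound in Assumption 1. Subtracting independent $\mathrm{Unif}(0,1)$ variables breaks ties and gives continuous scores with the same bound. If ties are retained and every conditional atom has mass at most $\gamma$, Theorem 2 holds for the RLR-CHR ranks with $Ck\gamma/\theta$ added to the failure probability (Appendix A.5).*

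To describe what happens at the threshold, we require more smoothness. Ranks are invariant under increasing transformations, so the scale of the scores can be chosen freely.

**Assumption 2.** The distribution is fixed, $f$ is continuously differentiable, and $E\in[0,1]$. The function $F$ is strictly increasing in $t$, and $F$, $\nabla_zF$ and $\nabla_z^2F$ are continuous on $[0,1]^{d+1}$.

Let $q(z)$ be the $(1-\alpha)$-quantile of $F(z,\cdot)$. Let $\phi(z)$ and $H(z)$ be $\nabla_zF(z,t)$ and $\nabla^2_zF(z,t)$ evaluated at $t=q(z)$. With $\omega_d$ the volume of the unit ball and $\nu$ the outward unit normal, define
$$\beta(z):=-\frac{\phi\cdot\nabla f/f+\tfrac12\operatorname{tr}H}{(d+2)(\omega_df)^{2/d}}(z),\qquad b:=\int_{[0,1]^d}\beta f+\kappa_d\int_{\partial[0,1]^d}f^{1-2/d}\,\phi\cdot\nu .$$
Here $\kappa_d=\int_0^\infty\ell_d(t)\,dt$, with $\ell_d$ defined as follows. Take the ball centered at $(t,0,\dots,0)$ whose intersection with $\{y_1\ge0\}$ has volume one. The centroid of this intersection has first coordinate $t+\ell_d(t)$.

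The function $\beta$ is the usual nearest-neighbor bias coefficient [Mack, 1981], and $b$ is its average with a boundary contribution. For $d=1$ we have $\ell_1(t)=(1/2-t)_+$, so the boundary contribution is $\{\phi(1)/f(1)-\phi(0)/f(0)\}/8$.

For $u\ge0$, $v\in\mathbb R$ and a standard normal variable $G$, set
$$g_{u,v}(s):=\mathbb E\big|u\sqrt{2s}\,G+vs\big|,\qquad \Psi(u,v):=2\int_0^{1/2}g_{u,v}(s)\,ds-\int_0^1(1-s)g_{u,v}(s)\,ds .$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $k/\log^2m\to\infty$, and $k/m\to0$. Put $x_m:=(1-\alpha)K-b\lambda$.*

*(a) If $d\ge2$ or $\lambda\to\infty$, then for every $\eta>0$, with probability tending to one,*
$$\lceil x_m-\eta(1+\lambda)\rceil\le\underline a\le\overline a\le\lceil x_m+\eta(1+\lambda)\rceil .$$

*(b) Let $d=1$, and suppose that $\lambda$ is bounded or that $E$ is independent of $Z$. Define*
$$\sigma_m^2:=\frac{\alpha(1-\alpha)\lambda}{6}+\mathbb E\,\Psi\Big(\sqrt{\alpha(1-\alpha)\lambda},\ \frac{\lambda\,\phi(Z)}{f(Z)}\Big).$$
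*Then $\sigma_m^2\asymp\sqrt\lambda+\lambda$, and for both $\hat a=\underline a$ and $\hat a=\overline a$,*
$$\sup_{a\in\mathbb Z}\Big|\mathbb P(\hat a\le a)-\Phi\Big(\frac{a-x_m}{\sigma_m}\Big)\Big|\to0 .$$
*If $\lambda$ is bounded, then also $\mathbb P(\underline a=\overline a)\to1$.*

For a scalar coordinate and $k\asymp m^{2/3}$, a single rank therefore serves all test points, and it is asymptotically distributed as $\lceil x_m+\sigma_mG\rceil$. It differs from $a_0$ with probability bounded away from zero, for every distribution satisfying the assumptions. This remains so when $E$ is independent of $Z$, in which case $b=0$ and
$$\sigma_m^2=\frac{\alpha(1-\alpha)}6\,\frac{k^3}{m^2}+\frac{2(5\sqrt2-4)}{15\sqrt\pi}\sqrt{\alpha(1-\alpha)}\ \frac{k^{3/2}}m.\tag{4}$$

For $d\ge2$, the departure from $a_0$ is deterministic to first order, and it occurs once $\liminf|b|\lambda>1$. Remark 3 gives an example with $b\ne0$. The exponent $2/(d+2)$ is thus sharp in every dimension.

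**Remark 2.** *The condition on $\theta$ in Theorem 2 is needed. If $d=1$, $\lambda\to0$ and $(1-\alpha)K$ is an integer, Theorem 3(b) shows that $a_0$ and $a_0+1$ are each selected with limiting probability $1/2$.*

Let $\operatorname{cov}(z)$ be the coverage of either calibrated rule, conditional on the calibration data and on the test coordinate $z$.

**Corollary 1.** *Under the conditions of Theorem 3, suppose $\sqrt k\,h^2\to\mu\in[0,\infty)$. For every $z\in(0,1)^d$,*
$$\sqrt k\,\{\operatorname{cov}(z)-(1-\alpha)\}\Rightarrow N\big(\mu\{\beta(z)-b\},\ \alpha(1-\alpha)\big).$$
*For the plain rule, the same limit holds with $b$ replaced by zero.*

No overlap term appears. For $d=1$, the choice $k\asymp m^{4/5}$ gives error of order $m^{-2/5}$ under this smoothness, whereas the bound of Li and He [2026, Theorem 2] is never smaller than order $m^{-1/4}$.

**Remark 3.** *Calibration can move bias from the boundary to the interior. Take $f=1$, $\alpha=0.1$ and $F(z,t)=t+z_1t(1-t)/2$. Then $\beta\equiv0$, and the only nonzero component of $\phi$ is $\phi_1=q(1-q)/2$. Since $q$ decreases from $0.9$ to about $0.83$ as $z_1$ increases, $b>0$. The plain rule has no interior bias at order $h^2$, while the calibrated rules have bias $-bh^2$ at every interior point.*

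## 4 Comparison with reported experiments

We ran no new experiments, but the theory can be compared with the SGEMM results of Li and He [2026]. There $m=12{,}500$, and their neighborhood rule gives $k=96$ by default and $k=48$ at multiplier $0.5$. If the scores are continuous and independent of $Z$, the plain rule has marginal coverage exactly $a_0/K$. Formula (4) then predicts that calibration rarely selects another rank.

Table 1: Plain-rule coverage and the RLR-CHR marginal coverage reported by Li and He.

| $\alpha$ | $k$ | $(1-\alpha)K$ | $\sigma_m$ from (4) | $a_0/K$ | Reported (their location) |
|---|---|---|---|---|---|
| 0.1 | 48 | 44.1 | 0.043 | $45/49=0.9184$ | 0.9183 (Appendix B.7.1) |
| 0.1 | 96 | 87.3 | 0.073 | $88/97=0.9072$ | 0.9076 (Table 4), 0.9057 (Table 14) |
| 0.2 | 96 | 77.6 | 0.084 | $78/97=0.8041$ | 0.805 (Table 17) |

Their scores are discrete and need not be independent of $Z$, so the comparison is only illustrative. It suggests that the reported overcoverage is the rounding excess of the plain rule, which calibration leaves in place.

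## 5 Conclusion

Overlapping neighborhoods make local ranks more evenly distributed than independent draws. As a result, local-rank calibration returns the plain nearest-neighbor interval until $k$ reaches order $m^{2/(d+2)}$. Below this size, its role for regular distributions is to certify an interval that it does not alter. Above it, calibration subtracts the average localization bias.

Our assumptions require bounded likelihood ratios between nearby score distributions and a design density bounded away from zero. Retained ties are covered only when their mass is $o(1/k)$. Larger atoms, unbounded designs and non-uniform localizer weights remain open.

## A Technical details and proofs

### A.1 Setup and notation

Appendices A.1–A.3 use the setting of Theorem 1. For random variables, $\|\cdot\|_r$ is the $L^r$ norm. Let $s_{i,r}$ be the $r$-th smallest score in $\mathcal N_i$, put $s_i=s_{i,a}$, and let $\bar F_i=K^{-1}\sum_{j\in\mathcal N_i}F_j$. Order statistics with indices out of range equal $\pm\infty$. The matrix $L$ satisfies
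$$\sum_jL_{ij}=0,\qquad\sum_iL_{ij}=c_j,\qquad\sum_j|L_{ij}|\le2,\qquad\sum_i|L_{ij}|\le1+\Gamma .$$

The variables $U_j=F_j(E_j)$ are independent and uniform. Almost surely $I_{ij}=\mathbf 1\{U_j\le V_{ij}\}$, and $V_{ij}$ does not depend on $E_j$. By (1),
$$M_a-mp=\sum_j\psi_j+\sum_iQ_i,\qquad\psi_j:=\sum_iL_{ij}(I_{ij}-V_{ij}),\qquad Q_i:=\sum_jL_{ij}V_{ij}.\tag{A.1}$$
We split $\psi_j=c_j\xi_j+\chi_j$, where
$$\xi_j:=\mathbf 1\{U_j\le p\}-p,\qquad\chi_j:=\sum_iL_{ij}\big(\mathbf 1\{U_j\le V_{ij}\}-V_{ij}-\xi_j\big).$$
Each of $\psi_j$, $\xi_j$ and $\chi_j$ is bounded and has mean zero given all scores other than $E_j$.

### A.2 Auxiliary lemmas for fixed neighborhoods

**Lemma 1.** *For $j\in\mathcal N_i$ and $0\le r\le K$,*
$$\|\bar F_i(s_{i,r})-r/K\|_4\le Ck^{-1/2},\quad\|F_j(s_{i,r})-r/K\|_4\le C\delta,\quad\|F_j(s_{i,r+1})-F_j(s_{i,r})\|_4\le C/k .$$
*In particular, $\|V_{ij}-p\|_4\le C\delta$.*

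*Proof.* The number of $l\in\mathcal N_i$ with $\bar F_i(E_l)\le y$ has mean $Ky$. Hoeffding's inequality gives $\mathbb P(|\bar F_i(s_{i,r})-r/K|>t)\le2\exp(-2Kt^2)$, which proves the first bound. The second follows from $|F_j-\bar F_i|\le C\rho$.

The variables $F_j(E_l)$, $l\in\mathcal N_i$, have densities at least $1/3$ on $[0,1]$. If $r\le K/2$, condition on the indices and values of the $r$ smallest. The remaining variables are independent, with densities at least $1/3$ on $(F_j(s_{i,r}),1]$. The next spacing therefore exceeds $t$ with probability at most $\exp(-Kt/6)$. If $r>K/2$, condition on the $K-r$ largest instead. □

**Lemma 2.** *(a) $\sum_{j\ne l}|\mathbb E\psi_j\psi_l|\le Cm/k$.*

*(b) If $|\mathcal I|\le6k$, then $\mathbb E(\sum_{j\in\mathcal I}\chi_j)^4\le Ck^2\delta^2$.*

*(c) For every index set $\mathcal I$ and rank $r$, $\mathbb E(\#\{i\in\mathcal I:A_i=r\})^2\le C(1+|\mathcal I|^2/k^2)$.*

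*Proof.* Fix a set $\mathcal S$ of at most four indices, and let $\mathcal H$ be generated by the scores outside $\mathcal S$. For $j\in\mathcal S\cap\mathcal N_i$, let $V^0_{ij}$ be the value of $F_j$ at the $a$-th smallest score in $\mathcal N_i\setminus\mathcal S$. Define $\chi_j^0$ by substituting $V_{ij}^0$ for $V_{ij}$ in $\chi_j$, and put $D_j=\chi_j-\chi_j^0$. Both $\chi_j^0$ and $D_j$ have mean zero given all scores other than $E_j$.

Let $J_{ij}$ be the image under $F_j$ of the closed interval between the $(a-3)$-th and $a$-th smallest scores in $\mathcal N_i\setminus\mathcal S$. This interval is $\mathcal H$-measurable, contains $V_{ij}$ and $V^0_{ij}$, and is covered by seven of the spacings in Lemma 1. Hence
$$|D_j|\le\bar D_j:=\sum_{i:\,|\mathcal N_i\cap\mathcal S|\ge2}|L_{ij}|\big(\mathbf 1\{U_j\in J_{ij}\}+|J_{ij}|\big).$$
The pairs $(\chi_j^0,\bar D_j)$, $j\in\mathcal S$, are bounded and are independent given $\mathcal H$. Also $\mathbb E[|\chi_j^0|\mid\mathcal H]\le2\sum_i|L_{ij}||V_{ij}^0-p|$. By Lemma 1,
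$$\big\|\mathbb E[|\chi_j^0|\mid\mathcal H]\big\|_4\le C\delta,\qquad\big\|\mathbb E[\bar D_j\mid\mathcal H]\big\|_4\le\frac Ck\sum_{i:\,|\mathcal N_i\cap\mathcal S|\ge2}|L_{ij}|.\tag{A.2}$$

(a) Take $\mathcal S=\{j,l\}$. The variable $\psi_j-D_j$ does not depend on $E_l$, and $\psi_l-D_l$ does not depend on $E_j$. Integrating over these scores gives $\mathbb E\psi_j\psi_l=\mathbb ED_jD_l$. By (A.2), its absolute value is at most $Cw_{jl}w_{lj}/k^2$, where $w_{jl}=\sum_{i:\,l\in\mathcal N_i}|L_{ij}|$. Since $w_{lj}\le C$ and $\sum_lw_{jl}\le CK$, the claim follows.

(b) Expand the fourth power. For each quadruple, let $\mathcal S$ be its set of distinct indices, put $n=|\mathcal S|$, and substitute $\chi_j=\chi_j^0+D_j$. Consider a resulting product in which exactly $t$ distinct indices carry a factor $D_j$. By conditional independence, (A.2) and Hölder's inequality, its expectation is $O(\delta^{n-t}k^{-t})$.

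If $n\ge3$ and $t=0$, the expectation vanishes, since some index appears only once. If $n=4$ and $t=1$, it vanishes on integrating over the score whose index carries $D_j$. Because $1/k\le\delta$, each quadruple with $n\ge2$ contributes $O(\delta^2k^{2-n})$, and there are $O(k^n)$ such quadruples. Those with $n=1$ contribute $O(k\delta)$ in total, and $k\delta\ge1$.

(c) For $i\ne j$, the event $A_i=r$ forces $E_i$ to lie between the $(r-2)$-th and $r$-th smallest scores in $\mathcal N_i\setminus\{i,j\}$. This interval depends on neither $E_i$ nor $E_j$ and is covered by four spacings. The same holds with $i$ and $j$ exchanged. Conditioning on the other scores and using Lemma 1 gives $\mathbb P(A_i=r)\le C/k$ and $\mathbb P(A_i=A_j=r)\le C/k^2$. Summing proves the bound. □

### A.3 Proof of Theorem 1

*Step 1: the terms $Q_i$.* The $a$-th smallest score in $\mathcal N_i\setminus\{j\}$ is $s_{i,a+1}$ if $I_{ij}=1$, and $s_i$ otherwise. With $\Delta_i=\bar F_i(s_{i,a+1})-\bar F_i(s_i)$, the likelihood ratio bound gives $V_{ij}=F_j(s_i)+I_{ij}\Delta_i\{1+O(\rho)\}$. Therefore
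$$Q_i=(F_i-\bar F_i)(s_i)+\Delta_i(I_{ii}-p)+O(\rho\Delta_i).\tag{A.3}$$
Increments of $F_i-\bar F_i$ are at most $C\rho$ times those of $\bar F_i$ in absolute value. Lemma 1 thus yields $\operatorname{Var}Q_i\le C(\rho^2/k+1/k^2)$.

Each $Q_i$ depends only on the scores in $\mathcal N_i$, and each nonempty index set lies in at most $\Gamma K$ neighborhoods. Applying Cauchy–Schwarz to each component of the Hoeffding decomposition, as in the variance drop lemma of Madiman and Barron [2007], gives
$$\operatorname{Var}\sum_iQ_i\le\Gamma K\sum_i\operatorname{Var}Q_i\le Cm\delta^2.\tag{A.4}$$

*Step 2: the mean.* Condition on the unordered scores in $\mathcal N_i$, which determine $\Delta_i$. Exchanging the score of $i$ with that of the index holding rank $r'$ is a bijection from assignments with $A_i=r$ to assignments with $A_i=r'$. It changes the likelihood by a factor of at most $\exp(2\rho)$. The conditional mean of $I_{ii}$ is therefore $p+O(\rho)$. By (A.1) and (A.3),
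$$\mathbb EM_a-mp=\sum_i\mathbb E(F_i-\bar F_i)(s_i)+O(m\rho/k).\tag{A.5}$$

The sum equals $K^{-1}\sum_i\sum_{j\in\mathcal N_i}\mathbb E(F_i-F_j)(s_i)$. For a mutual pair, the two terms combine into
$$\mathbb E\{(F_i-F_j)(s_i)-(F_i-F_j)(s_j)\}.$$
Its absolute value is at most $C\rho\,\mathbb E|F_i(s_i)-F_i(s_j)|\le C\rho\delta$, because $i\in\mathcal N_i\cap\mathcal N_j$. Each of the $mK\pi$ remaining terms is $O(\rho)$. This proves the first bound in (2).

*Step 3: the variance.* Put $y_j=\sum_iL_{ij}V_{ij}$. The covariance of $\mathbf 1\{U_j\le v\}$ and $\mathbf 1\{U_j\le v'\}$ is $(v+v'-|v-v'|)/2-vv'$. Hence
$$\mathbb E\psi_j^2=\mathbb E\{y_j(c_j-y_j)\}-\frac12\sum_{i,i'}L_{ij}L_{i'j}\,\mathbb E|V_{ij}-V_{i'j}|=\mathbb E\{y_j(c_j-y_j)\}+\mathcal E_j .$$
Lemma 1 gives $\mathcal E_j=O(\delta)$ and $\|y_j-c_jp\|_2\le C\delta$. The first term on the right is therefore $p(1-p)c_j^2+O(|c_j|\delta+\delta^2)$. By Lemma 2(a),
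$$\mathbb E\Big(\sum_j\psi_j\Big)^2=p(1-p)\|c\|_2^2+\sum_j\mathcal E_j+O\big(\sqrt m\,\delta\|c\|_2+m\delta^2\big)\le C(\|c\|_2^2+m\delta).$$
Combining this with (A.4) and Cauchy–Schwarz proves (3).

Finally, $Kc_j$ is the number of non-mutual relations leaving $j$ minus the number entering $j$. So $\sum_j|c_j|\le2m\pi$ and $\|c\|_2^2\le Cm\pi$, which proves the second bound in (2). □

### A.4 Auxiliary lemmas for nearest neighbors

Throughout this subsection, Assumption 1 holds, $k\ge\log^2m$, $m$ is large, and $h$ is small. Write $\mathbf Z=(Z_1,\dots,Z_m)$, let $P_Z$ be the law of $Z$, and put
$$\delta_h:=k^{-1/2}+h,\qquad\epsilon:=\sqrt{\log m/k}+h,\qquad r(z):=h\{\omega_df(z)\}^{-1/d}.$$

We use the relative Vapnik–Chervonenkis inequality for balls [see Chaudhuri and Dasgupta, 2010]. It gives an event $\Omega$ of probability at least $1-m^{-3}$ on which every ball $\mathcal B$ satisfies
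$$\big|\#\{i:Z_i\in\mathcal B\}-mP_Z(\mathcal B)\big|\le C\big\{\sqrt{mP_Z(\mathcal B)\log m}+\log m\big\}.\tag{A.6}$$

On $\Omega$, every $k$-nearest-neighbor ball has mass $h^d\{1+O(\epsilon)\}$ and radius at most $C_0h$. We take $C_0$ large enough that also $r(\cdot)\le C_0h$. Every ball of radius $O(h)$ contains $O(k)$ points. Theorem 1 therefore applies conditionally on $\mathbf Z$, with bounded $\Gamma$ and $\rho=O(h)$.

Call a point *interior* if its distance from the boundary exceeds $C_0h$. Covering the boundary by $O(h^{1-d})$ balls shows that, on $\Omega$, only $O(mh)$ calibration points are not interior.

**Lemma 3.** *We have $\mathbb E[\pi^2\mathbf 1_\Omega]\le C\delta_h^2$. On $\Omega$, $\mathbb E[W_a^2\mid\mathbf Z]\le Cm/k$.*

*Proof.* Let $\mathcal L_i=\{j:|Z_i-Z_j|\le r(Z_i)\wedge r(Z_j)\}$. This relation is symmetric, so
$$\pi\le\frac1{mK}\sum_i|\mathcal N_i\triangle\mathcal L_i|.$$
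On $\Omega$, the points that are not interior contribute $O(h)$ to the right side.

Since $f$ is Lipschitz, $\mathcal L_i$ lies between the sets of points within distances $(1-Ch)r(Z_i)$ and $r(Z_i)$ of $Z_i$. Let $N_i^-$ and $N_i^+$ be the sizes of these sets. As $\mathcal N_i$ is also cut out by a ball around $Z_i$,
$$|\mathcal N_i\triangle\mathcal L_i|\le|N_i^--K|+|N_i^+-K|.$$
Given an interior $Z_i$, the variables $N_i^\pm-1$ are binomial with mean $k\{1+O(h)\}$. The right side then has $L^2$ norm $O(k\delta_h)$, which proves the first claim.

For the second, cover the domain by $O(m/k)$ cubes of side $h$. For each cube, only $O(k)$ indices satisfy $|z-Z_i|\le R_i$ for some $z$ in the cube. Bound the squared supremum in $W_a$ by the sum of the squared counts over cubes, and apply Lemma 2(c). □

In the next two lemmas, the conditions of Theorem 3 hold and $a=a_m$ is any deterministic sequence with $a/K\to1-\alpha$.

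**Lemma 4.** $\mathbb E[M_a\mid\mathbf Z]/m=a/K+bh^2+o_{\mathbb P}(h\delta_h)$.

*Proof.* Define
$$u_i=\frac1K\sum_{j\in\mathcal N_i}(Z_j-Z_i),\qquad\Sigma_i=\frac1K\sum_{j\in\mathcal N_i}(Z_j-Z_i)(Z_j-Z_i)^\top,$$
$$B_i=-\phi(Z_i)\cdot u_i-\tfrac12\operatorname{tr}\{H(Z_i)\Sigma_i\}.$$

*Step 1: the mean of $B_1$.* Condition on $Z_1=z$ and on $R_1$. At a cost of $O(m^{-3})$, assume that the corresponding ball has mass $h^d\{1+O(\epsilon)\}$ and radius at most $C_0h$. The $k-1$ closer neighbors are i.i.d. from $f$ restricted to this ball. The center and the last neighbor affect $u_1$ by $O(h/k)$ and $\Sigma_1$ by $O(h^2/k)$.

If $z$ is interior, then $R_1=r(z)\{1+o(1)\}$. Expanding $f$ to first order, a neighbor's displacement has mean and second moment
$$\frac{r(z)^2}{d+2}\frac{\nabla f(z)}{f(z)}+o(h^2)\qquad\text{and}\qquad\frac{r(z)^2}{d+2}I_d+o(h^2).$$
Thus $B_1$ has conditional mean $h^2\beta(z)+o(h^2)+O(h/k)$, and $|u_1|$ has conditional mean $O(h^2+h/\sqrt k)$.

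Suppose next that $z$ is within $C_0h$ of exactly one face, at depth $t\,hf(z)^{-1/d}$. After rescaling lengths by $hf(z)^{-1/d}$, the truncated ball has volume $1+o(1)$, and the density on it is constant up to a factor $1+O(h)$. The conditional mean of $B_1$ is therefore
$$hf(z)^{-1/d}\ell_d(t)\,\phi(z)\cdot\nu+o(h).$$
Integrating against $f$ over these strips gives $h^2\kappa_d\int_\partial f^{1-2/d}\phi\cdot\nu+o(h^2)$. Points near two or more faces have mass $O(h^2)$ and contribute $O(h^3)$. Consequently,
$$\mathbb EB_1=bh^2+o(h\delta_h),\qquad\mathbb E|u_1|=O(h\delta_h).$$

*Step 2: concentration.* Resample one design point. If both designs lie in $\Omega$, its own term $B_i$ changes by $O(h)$, and $O(k)$ other terms change by $O(h/k)$ each. Otherwise, which has probability at most $2m^{-3}$, the sum $\sum_iB_i$ changes by $O(m)$. The Efron–Stein inequality gives
$$\operatorname{Var}\Big(\frac1m\sum_iB_i\Big)\le C\Big(\frac{h^2}m+\frac1{m^2}\Big)=o(h^2\delta_h^2).$$

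*Step 3: comparison.* On $\Omega$, uniformly in $i$ and $t$,
$$(F_i-\bar F_i)(t)=-\nabla_zF(Z_i,t)\cdot u_i-\tfrac12\operatorname{tr}\{\nabla^2_zF(Z_i,t)\Sigma_i\}+o(h^2).$$
By Lemma 1, $F_i(s_i)\to1-\alpha$ in conditional $L^2$, uniformly in $i$. The inverse of $F$ in $t$ is jointly uniformly continuous, so $s_i-q(Z_i)\to0$ in the same sense. Hence
$$\mathbb E[(F_i-\bar F_i)(s_i)\mid\mathbf Z]=B_i+o(1)(|u_i|+h^2).$$
Substituting into (A.5) and using Steps 1 and 2 completes the proof. □

**Lemma 5.** *In the setting of Theorem 3(b), $\sigma_m^2\asymp\sqrt\lambda+\lambda$ and*
$$\frac{K\{M_a-\mathbb E[M_a\mid\mathbf Z]\}}{m\,\sigma_m}\Rightarrow N(0,1).$$

*Proof.* Fix any sequence of designs in $\Omega$ and argue conditionally. We may take $\rho=O(k^{-1/2})$, because either $h=O(k^{-1/2})$ or all $F_j$ are equal. Put $w=m\sigma_m/k$.

*Step 1: the size of $\sigma_m$.* For $(u,v)\ne0$, the function $g=g_{u,v}$ is strictly increasing. The triangle inequality for a sum of two independent copies gives $g(2s)\le2g(s)$. Substituting $2s$ for $s$ in the second integral defining $\Psi$, we obtain
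$$\Psi(u,v)\ge\int_0^{1/2}(8s-2)g(s)\,ds>0 .$$
Since $\Psi$ is continuous and homogeneous of degree one, $\Psi(u,v)\asymp u+|v|$. Hence $\sigma_m^2\asymp\sqrt\lambda+\lambda$ and $w^2\asymp m/\sqrt k+k$. The growth conditions on $k$ give $m\epsilon^2=o(w^2)$.

*Step 2: the imbalance.* Label the points in increasing order, and write $j'=\min(j,m+1-j)$. By (A.6), for $|l-j|\le2k$,
$$Z_l-Z_j=\frac h{f(Z_j)}\Big\{\frac{l-j}k+O(\epsilon)\Big\}.\tag{A.7}$$
Each $\mathcal N_i$ is a run of $K$ consecutive indices. If its ball lies in $[0,1]$, each half contains $k/2+O(\epsilon k)$ points. Otherwise it is the first or last run, and $i'\le k/2+O(\epsilon k)$. In both cases, its midpoint is within $O(\epsilon k)$ of the projection of $i$ onto $[k/2,m-k/2]$.

Counting the runs that contain $j$ gives
$$c_j=(1/2-j'/k)\,\mathbf 1\{j'\le k\}+O(\epsilon),$$
except for $O(\epsilon k)$ indices, all with $j'\le2k$. Since $2\int_0^1(1/2-x)^2dx=1/6$,
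$$\sum_{j'\le2k}c_j^2=\frac k6+o(k),\qquad\sum_{j'>2k}c_j^2=o(w^2).\tag{A.8}$$

*Step 3: the terms $\mathcal E_j$.* Let $j'>2k$ and $j\in\mathcal N_i$, and put $\hat F_i(y)=K^{-1}\sum_{l\in\mathcal N_i}\mathbf 1\{F_j(E_l)\le y\}$. We follow the argument of Ghosh [1971]. For fixed $x$, the variable
$$\sqrt k\,\{\hat F_i(p+x/\sqrt k)-\hat F_i(p)\}$$
has mean $x\{1+O(\rho)\}$ and variance $O(|x|/\sqrt k)$. By monotonicity, it converges to $x$ in probability, uniformly on compact sets. Moreover, $\hat F_i(F_j(s_i))=p$, and $\sqrt k\{F_j(s_i)-p\}$ is bounded in $L^2$. Together with the spacing bound of Lemma 1, this gives
$$\sqrt k\,\{V_{ij}-p+\hat F_i(p)-p\}\to0$$
in probability, and in $L^1$ by boundedness in $L^2$.

Let $j\in\mathcal N_{i'}$ as well, and put $s=(i-i')/k$. By Step 2, $|\mathcal N_i\triangle\mathcal N_{i'}|=2|s|k+O(\epsilon k)$. Thus $\hat F_i(p)-\hat F_{i'}(p)$ has variance $\{2|s|\alpha(1-\alpha)+o(1)\}/k$. By (A.7) and a first-order expansion of $F$ in $z$, its mean is
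$$hs\,\phi(Z_j)/f(Z_j)+o(k^{-1/2}).$$
When $E$ is independent of $Z$, this mean is exactly zero. The Lindeberg theorem and uniform integrability give
$$\mathbb E|V_{ij}-V_{i'j}|=k^{-1/2}\{g_{u,v_j}(|s|)+o(1)\},\qquad u=\sqrt{\alpha(1-\alpha)},\quad v_j=\frac{\sqrt\lambda\,\phi(Z_j)}{f(Z_j)}.$$
These arguments apply along every sequence of indices, so the error is uniform.

The centers $i$ with $j\in\mathcal N_i$ fill $[j-k/2,j+k/2]$ up to $O(\epsilon k)$ indices. Riemann summation therefore yields $\mathcal E_j=k^{-1/2}\{\Psi(u,v_j)+o(1)\}$. The indices with $j'\le2k$ contribute $O(\sqrt k)$ to $\sum_j\mathcal E_j$. By (A.6), the empirical distribution of the design converges to $P_Z$. Equations (3) and (A.8) now give
$$\operatorname{Var}M_a=\frac{\alpha(1-\alpha)k}6+\frac m{\sqrt k}\int_0^1\Psi\Big(u,\frac{\sqrt\lambda\,\phi}{f}\Big)f+o(w^2)=w^2\{1+o(1)\}.$$

*Step 4: normality.* By (A.1), (A.4), (A.8) and Lemma 2(b), $M_a-\mathbb EM_a$ differs by $o(w)$ in $L^2$ from $S_1+S_2$, where
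$$S_1=\sum_{j'\le2k}c_j\xi_j,\qquad S_2=\sum_{j'>3k}\chi_j .$$
Each $\chi_j$ depends only on scores with indices within $k$ of $j$, so $S_1$ and $S_2$ are independent. The sum $S_1$ has bounded independent terms and diverging variance, and is therefore asymptotically normal.

Divide the indices of $S_2$ into consecutive blocks of lengths between $3k$ and $6k$. The block sums are centered and 1-dependent. By Lemma 2(b), their fourth moments sum to $O(m)=o(w^4)$. For a centered 1-dependent triangular array, the standardized row sum is asymptotically normal whenever the sum of fourth moments is negligible relative to the squared variance of the row sum [Janson, 2021, Theorem 4.1].

Consider any subsequence on which $\operatorname{Var}S_2/w^2$ converges. Either $S_2/w$ is negligible, or this theorem applies to $S_2$. In both cases, Step 3 gives $(S_1+S_2)/w\Rightarrow N(0,1)$. Since the designs in $\Omega$ were arbitrary and $\mathbb P(\Omega)\to1$, the limit also holds unconditionally. □

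### A.5 Proofs of the main results

*Proof of Proposition 1.* Put $\iota_i=\mathbf 1\{|z-Z_i|\le R_i\}$. Inserting the test point exchanges at most $\iota_i$ members of $\mathcal N_i$. It therefore changes the rank of $i$ by at most $\iota_i$, whatever the test score and however a tie with it is counted. Every count used by either rule at rank $r$ thus lies between
$$\#\{i:A_i+\iota_i\le r\}\qquad\text{and}\qquad1+\#\{i:A_i-\iota_i\le r\}.$$
The lower bound at $r=a$ is at least $M_a-W_a$. The upper bound at every $r\le a$ is at most $M_a+W_a$. □

*Proof of Theorem 2.* By enlarging $C$, we may assume that $m$ is large and $\lambda\le1$. Then $h$ is small and $2\le a_0\le k$. Define
$$X_a:=\Big|\frac{KM_a}m-a\Big|+\frac{K(W_a+1)}m .$$
By Proposition 1, $\underline a=\overline a=a_0$ whenever $X_{a_0-1}<\theta$ and $X_{a_0}<\theta$. Theorem 1 and Lemma 3 give
$$\mathbb E[X_a^2\mathbf 1_\Omega]\le C\Big(k^2h^2\delta_h^2+\frac{k^2\delta_h}m+\frac km\Big).$$
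We have $k^2h^2\delta_h^2\le2(\lambda+\lambda^2)$ and $k^2\delta_h/m=k^{3/2}/m+\lambda h^{d-1}$. Markov's inequality and $\mathbb P(\Omega^c)\le m^{-3}$ complete the proof. □

*Proof of Remark 1.* Use primes for quantities computed after breaking ties, so that $A_i'\le A_i$. If $A_i'\le a<A_i$, then $E_i$ equals the $a$-th smallest of its $k$ neighbors' scores. This has probability at most $\gamma$. Hence $N_a=\#\{i:A_i'\le a<A_i\}$ has mean at most $m\gamma$.

We also have $|M_a-M_a'|\le N_a$ and $W_a\le W_a'+N_{a-1}$, so
$$X_a\le X_a'+K(N_a+N_{a-1})/m .$$
The proof of Proposition 1 remains valid for RLR-CHR with ties. Apply the preceding argument to $X'_a$ and Markov's inequality to the last term, each at level $\theta/2$. □

*Proof of Theorem 3.* Let $a$ be deterministic with $a/K\to1-\alpha$. Since $kh\delta_h=\sqrt\lambda+\lambda$, Lemmas 3 and 4 give
$$\frac Km\{M_a\pm W_a-(1-\alpha)(m+1)\}=a-x_m+\zeta_a+o_{\mathbb P}(\sqrt\lambda+\lambda)+O_{\mathbb P}(\sqrt{k/m}),\tag{A.9}$$
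where $\zeta_a=K\{M_a-\mathbb E[M_a\mid\mathbf Z]\}/m$. If $E$ is independent of $Z$, the $o_{\mathbb P}$ term is absent, by (2) with $\rho=0$.

(a) By (2) and Lemma 3, $\mathbb E[\zeta_a^2\mathbf 1_\Omega]\le Ck^2\delta_h/m=C\lambda h^{d-2}\delta_h$. This is $o(\lambda)$ for $d\ge2$ and $O(\sqrt\lambda+\lambda)$ for $d=1$. In either case covered by (a), the right side of (A.9) is $a-x_m+o_{\mathbb P}(1+\lambda)$. Apply Proposition 1 at
$$a=\lceil x_m+\eta(1+\lambda)\rceil\qquad\text{and}\qquad a=\lceil x_m-\eta(1+\lambda)\rceil-1 .$$

(b) The remainders present in (A.9) are $o_{\mathbb P}(\sigma_m)$. Indeed, $\sqrt{k/m}=k^{-1/4}\lambda^{1/4}$, and $\sqrt\lambda+\lambda=O(\sigma_m)$ when $\lambda$ is bounded. Proposition 1 places both $\mathbb P(\overline a\le a)$ and $\mathbb P(\underline a\le a)$ between the probabilities that the two versions of (A.9) are nonnegative. By Lemma 5, both equal $\Phi\{(a-x_m)/\sigma_m\}+o(1)$.

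The sequence $a$ was arbitrary, so this approximation is uniform over $|a-x_m|\le\sqrt k$. Since $\sigma_m=o(\sqrt k)$, monotonicity extends it to all integers.

If $\lambda$ is bounded, both ranks equal $x_m+O_{\mathbb P}(1)$, and $\mathbb P(\underline a\le a<\overline a)\to0$ uniformly in $a$. Hence $\mathbb P(\underline a=\overline a)\to1$. Finally, (4) follows from $g_{u,0}(s)=2u\sqrt{s/\pi}$ by integration. □

*Proof of Corollary 1.* Here $\lambda/\sqrt k\to\mu$. Theorem 3 shows that $\underline a$ and $\overline a$ equal $x_m+o_{\mathbb P}(\sqrt k)$. For $d=1$, this follows by passing to subsequences on which $\lambda$ is bounded or diverges.

Fix $t\in\mathbb R$ and put $a=\lceil x_m+t\sqrt k\rceil$. Let $\bar F$ be the average score distribution function of the $k$ neighbors of $z$. Given the design, the Lindeberg theorem for the number of scores below a given point yields
$$\sqrt k\,\{\bar F(\tau_a(z))-a/k\}\Rightarrow N(0,\alpha(1-\alpha)).$$
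The interior calculation and Taylor expansion in Lemma 4, applied to the neighbors of $z$, give
$$F(z,\tau_a(z))-\bar F(\tau_a(z))=h^2\beta(z)+o_{\mathbb P}(h^2)+O_{\mathbb P}(h/\sqrt k).$$
It follows that
$$\sqrt k\,\{F(z,\tau_a(z))-(1-\alpha)\}\Rightarrow N\big(\mu\{\beta(z)-b\}+t,\ \alpha(1-\alpha)\big).$$
Since $F(z,\tau_{\underline a}(z))\le\operatorname{cov}(z)\le F(z,\tau_{\overline a}(z))$, letting $t$ tend to zero from both sides proves the first claim. Taking $a=a_0$ proves the claim for the plain rule. □
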